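# A Direct Proof of Global Optimality and Convergence in Passivity-Based Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jane-Soneira, Muller, Strehle and Hohmann gave local passivity requirements under which a network of heterogeneous agents converges to the minimizer of a convex program. We prove their theorem without an invariance principle. The requirements force each controller to rest when its input is zero, and they make each agent's state a function of its input and output. One pass around the feedback loop then shows that all velocities tend to zero, and centering the storage functions at a cluster point gives convergence to a single equilibrium. The argument also covers discontinuous primal-dual agents, with no nonsmooth Lyapunov theory and no uniqueness of solutions.

**Index Terms.** Distributed optimization, equilibrium-independent passivity, primal-dual dynamics, convergence.

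## I. Introduction

In distributed optimization, a sum of private costs is minimized by agents that communicate only with their neighbors. Many continuous-time algorithms for this task are feedback loops of passive systems. The proportional-integral scheme of [2] is analyzed in this way in [3], and a recent dissipativity analysis for unbalanced networks is given in [4]. The authors of [1] replace the study of individual algorithms by local design requirements. Their main result, [1, Th. 16], says that under these requirements every trajectory converges to a point at which all estimates equal the global minimizer.

The proof in [1] identifies the equilibria through the Karush-Kuhn-Tucker (KKT) theorem and a proposition on Kronecker products. It then adds the storage functions, as in [5], and invokes LaSalle's principle. Discontinuous agents are handled as in [7], by means of projected dynamical systems, continuous dependence on initial states and a nonsmooth invariance principle. The proof of [1, Th. 16] presupposes that an equilibrium exists and that trajectories are bounded. It yields convergence of the estimates, but does not carry out the passage from a set of equilibria to a single point.

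The closest earlier argument is [6, Th. 3.4], which obtains convergence of the outputs from the summed storage functions and Barbalat's lemma. Our first step is that argument. It does not address the states. Our last step, centering a Lyapunov function at a cluster point, is also classical [9], [10], and is used in [7].

*Contributions:* We connect these two steps by an elementary argument (Lemma 5 and Step 2 of Theorem 6), which we have not seen used for this problem. It gives the following simplifications.

| Task | In [1] | Here |
|---|---|---|
| Optimality of equilibria | Two theorems and a Kronecker kernel proposition | One inequality, summed over the agents |
| Asymptotic behavior | LaSalle's principle | A two-line calculus lemma |
| Convergence to one point | Asserted | Proved |
| Discontinuous agents | Projected systems and a nonsmooth invariance principle | Inactive multipliers reach zero in finite time |

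The paragraph that proves [1, Th. 16] is itself brief, so the saving lies in the results on which it rests. We use no result of [1]. Theorem 6 has no added hypothesis and covers the class of systems for which [1] defines its requirements. If those definitions are transferred to arbitrary nonlinear systems, the statement becomes false (Example 1). Theorem 8 is a corrected version for that setting.

Section II fixes the setting, and Section III contains the proof. Section IV treats general nonlinear and discontinuous dynamics, and Section V concludes. The Appendix verifies the two facts presupposed in [1] and gives the counterexamples.

*Notation:* The vector of $N$ ones is $1_N$. For vectors or matrices, $\langle a,b\rangle=\operatorname{tr}(a^\top b)$ and $\|a\|^2=\langle a,a\rangle$. A bar marks an equilibrium value, and $\tilde a=a-\bar a$. A cluster point of a signal $a$ is a limit of $a(t_j)$ with $t_j\to\infty$. A trajectory is a locally absolutely continuous solution on $[0,\infty)$, and differential relations along it hold almost everywhere.

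## II. Problem Formulation and Preliminaries

### A. Slow Signals

**Definition 1.** A signal $a$ is *slow* if $a(t+\tau)-a(t)\to0$ as $t\to\infty$, for each fixed $\tau>0$.

A signal is slow if it converges, or if its derivative tends to zero. A continuous function of bounded slow signals is slow, by uniform continuity on compact sets. The following form of Barbalat's lemma uses the averaging estimate of [8].

**Lemma 2.** *If $a$ is slow and $\dot a$ is uniformly continuous, then $\dot a(t)\to0$.*

*Proof.* Given $\varepsilon>0$, choose $\tau>0$ such that $\dot a$ varies by at most $\varepsilon$ on every interval of length $\tau$. Then $\|\dot a(t)\|\le\varepsilon+\|a(t+\tau)-a(t)\|/\tau$, and the last term tends to zero. ∎

### B. Passivity Theory

Consider a system

$$\dot x=\chi(x,u),\qquad y=\psi(x,u),\qquad u,y\in\mathbb R^n. \tag{1}$$

An equilibrium is a pair $(\bar x,\bar u)$ with $\chi(\bar x,\bar u)=0$, and its output is $\bar y=\psi(\bar x,\bar u)$.

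**Definition 3** ([1, Defs. 1, 3–5]).

- The system has *integral action* if $\bar u=0$ at every equilibrium.
- It is *output feedback equilibrium-independent passive*, written OFEIP($\rho$), if each equilibrium has a $C^1$ storage function $S\ge0$ with $S(\bar x)=0$ and
$$\nabla S(x)^\top\chi(x,u)\le\tilde u^\top\tilde y-\rho\|\tilde y\|^2\quad\text{for all }x,u.$$
For $\rho=0$ it is called EIP. The storage function is *positive definite* if it vanishes only at $\bar x$.
- It is *equilibrium-independent observable* (EIO) if, for each equilibrium, $x\equiv\bar x$ is the only trajectory contained in $\{x:\psi(x,\bar u)=\bar y\}$.

In [1, Sec. II-B], these notions are defined for systems

$$\dot x=F(x)+Bu,\qquad y=Cx+Du \tag{2}$$

that have equilibria, with exactly one equilibrium input for each equilibrium state. The agents and controllers [1, (7), (8)] have $x\in\mathbb R^n$. We call a system with these properties and continuous $F$ *standard*.

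### C. Problem Formulation and Main Idea

The agents $i=1,\dots,N$ are to solve

$$\min_{p\in\mathbb R^n}\ \sum_i f_i(p)\quad\text{s.t.}\quad g_{il}(p)\le0,\quad h_{ij}(p)=0\quad\text{for all }i,l,j. \tag{3}$$

The $f_i$ and $g_{il}$ are convex and differentiable, hence $C^1$, and the $h_{ij}$ are affine. The total cost is strictly convex, Slater's condition holds, and $y^*$ denotes the minimizer. The Lagrangian of agent $i$ is
$$L_i(p,\lambda_i,\mu_i)=f_i(p)+\lambda_i^\top g_i(p)+\mu_i^\top h_i(p).$$
Empty lists of constraints give the unconstrained problem.

The network consists of the agents and $K$ controllers,

$$\begin{aligned}\dot x_i&=\chi_i(x_i,u_i),& y_i&=\psi_i(x_i,u_i),\\ \dot z_k&=\Phi_k(z_k,\zeta_k),& d_k&=\sigma_k(z_k,\zeta_k).\end{aligned} \tag{4}$$

We arrange the signals as the rows of matrices $u,y\in\mathbb R^{N\times n}$ and $\zeta,d\in\mathbb R^{K\times n}$. The communication structure [1, (18), (19)] then reads

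$$\zeta=R^\top y,\qquad u=-Rd,\qquad \ker R^\top=\operatorname{span}\{1_N\}. \tag{5}$$

The loop is understood to be well posed, meaning that all signals are continuous functions of the state $w=(x,z)$. This is automatic for the controllers [1, (8)], which have no feedthrough.

The hypotheses of [1, Th. 16] are as follows.

- **(R1)** At every equilibrium of agent $i$, the output $\bar y_i$ satisfies that agent's constraints, and there are $\bar\lambda_i\ge0$ and $\bar\mu_i$ with $\bar u_i=\nabla_pL_i(\bar y_i,\bar\lambda_i,\bar\mu_i)$ and $\bar\lambda_i^\top g_i(\bar y_i)=0$.
- **(R2)** Every controller has integral action.
- **(R3)** Agent $i$ is EIO and OFEIP($\rho_i$) with $\rho_i>0$. Controller $k$ is EIO and EIP. Their storage functions $S_i$ and $W_k$ are positive definite.

*Main idea:* Passivity makes $y$ converge. Slowness then passes around the loop, from $y$ to $z$, $d$, $u$ and finally $x$. By Lemma 2 the velocity tends to zero, so every cluster point is an equilibrium.

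## III. Global Optimality and Convergence

### A. Global Optimality

Consider an equilibrium of agent $i$ and a point $p$ satisfying that agent's constraints. By (R1) and the convexity of $L_i$ in $p$,

$$f_i(p)\ \ge\ L_i(p,\bar\lambda_i,\bar\mu_i)\ \ge\ f_i(\bar y_i)+\bar u_i^\top(p-\bar y_i). \tag{6}$$

**Proposition 4** (cf. [1, Ths. 8 and 12]). *Under (R1) and (R2), every network equilibrium has $\bar y_i=y^*$ for all $i$.*

*Proof.* By (R2), $R^\top\bar y=0$. Hence each column of $\bar y$ is a multiple of $1_N$, and all $\bar y_i$ equal one vector $c$, which is feasible by (R1). Moreover, $1_N^\top\bar u=-1_N^\top R\bar d=0$. Summing (6) with $p=y^*$ gives $\sum_if_i(y^*)\ge\sum_if_i(c)$, so $c=y^*$. ∎

### B. Convergence

The next lemma extracts what we need from integral action and observability. It starts from the fact, noted in [11, Sec. II-A], that every state of a fully actuated system is an equilibrium for some input.

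**Lemma 5.** *Standard agents and controllers satisfying (R2) and (R3) have the following properties.*

- **(P1)** *$\Phi_k(z_k,0)=0$ for every $z_k$.*
- **(P2)** *$\chi_i$ is continuous, and $x_i=\theta_i(u_i,y_i)$ for a continuous map $\theta_i$ on $\mathbb R^n\times\mathbb R^n$.*

*Proof.* In (2), the equilibrium input is unique, so the square matrix $B$ is invertible. Every state $x$ is therefore an equilibrium for the input $-B^{-1}F(x)$. For a controller, integral action forces $F\equiv0$, which is (P1).

For an agent, $Cx=C\bar x$ implies $x=\bar x$, by EIO applied to the constant trajectory at $x$. Thus $C$ is invertible and $x=C^{-1}(y-Du)$. ∎

Let $\bar w$ be *any* network equilibrium. Let $V_{\bar w}=\sum_iS_i+\sum_kW_k$ be the sum of its storage functions, and put $\rho=\min_i\rho_i$. By (5), $\langle\tilde u,\tilde y\rangle=-\langle\tilde d,\tilde\zeta\rangle$. Adding the dissipation inequalities therefore gives

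$$\frac{d}{dt}V_{\bar w}(w(t))\le-\rho\|\tilde y(t)\|^2. \tag{7}$$

**Theorem 6** ([1, Th. 16]). *Let standard agents and controllers satisfy (R1)–(R3) and be interconnected by (5). Then every trajectory converges to a network equilibrium. In particular, $d(t)$ converges and $y_i(t)\to y^*$ for all $i$.*

*Proof.* As in [1], we start from an equilibrium $\bar w$ and a bounded trajectory $w$. Proposition 10 in the Appendix shows that neither is a restriction. Since $w$ is bounded, so is $\dot w$. Hence every continuous function of $w(t)$ is bounded and uniformly continuous in $t$.

*Step 1: The estimates converge.* By (7), the nondecreasing function $t\mapsto\int_0^t\|\tilde y\|^2$ is bounded. It therefore converges and is slow. Lemma 2 gives $\tilde y\to0$, so $y_i\to y^*$ by Proposition 4.

*Step 2: The velocity tends to zero.* We have $\zeta=R^\top\tilde y\to0$, so $\dot z\to0$ by (P1). Thus $z$ and $\zeta$ are slow. So, in turn, are
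$$d_k=\sigma_k(z_k,\zeta_k),\qquad u=-Rd,\qquad x_i=\theta_i(u_i,y_i).$$
Since $\dot x$ is a continuous function of $w$, Lemma 2 gives $\dot x\to0$. By continuity of the vector field, every cluster point of $w$ is an equilibrium.

*Step 3: There is only one cluster point.* Let $w^\circ$ be a cluster point. By Step 2, we may apply (7) with $w^\circ$ in place of $\bar w$. Then $V_{w^\circ}(w(t))$ is nonincreasing and tends to zero along a sequence of times, so it tends to zero. Every cluster point is thus a zero of $V_{w^\circ}$, and equals $w^\circ$ by positive definiteness. As $w$ is bounded, $w(t)\to w^\circ$. ∎

**Remark 7.** Like [1, Def. 5], Definition 3 does not restrict the input in the EIO condition. Call a system *weakly EIO* if the condition is imposed only for $u\equiv\bar u$. Lemma 5 does not use EIO for controllers. It does not need EIO for agents with $D=0$ either. Their dissipation inequality is affine in $u$, which forces $B^\top\nabla S=C\tilde x$. Hence $S$ vanishes on $\bar x+\ker C$, and $C$ is invertible. The distinction therefore affects only agents with feedthrough and singular $C$, for which Theorem 8 is available.

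## IV. Convergence Analysis with General Agent and Controller Dynamics

The theorem is also applied in [1] to systems that are not standard. One is the gradient agent with output $y_i=x_i+\gamma_iu_i$, which plainly satisfies (P2). Another is the primal-dual agent with state $(y_i,\lambda_i,\mu_i)$, where $\lambda_i\ge0$, and gain $\alpha_i>0$:

$$\begin{aligned}\dot y_i&=\alpha_i\big(u_i-\nabla_pL_i(y_i,\lambda_i,\mu_i)\big),\qquad \dot\mu_i=h_i(y_i),\\ \dot\lambda_{il}&=\begin{cases}0&\text{if }\lambda_{il}=0\text{ and }g_{il}(y_i)<0,\\ g_{il}(y_i)&\text{otherwise.}\end{cases}\end{aligned} \tag{8}$$

In this section, the states in (4) may lie in closed sets of any finite dimension. The maps $\psi_i$, $\Phi_k$ and $\sigma_k$ are continuous, while $\chi_i$ need only be bounded on bounded sets. The results hold for each trajectory separately. Existence of trajectories is taken as given, as in [1, Assumption 17], and uniqueness is not required.

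### A. Nonlinear and Discontinuous Dynamics

**Theorem 8.** *Let the network (4), (5) satisfy (R1)–(R3), where weak EIO suffices. Suppose that it has an equilibrium, and let $w$ be a bounded trajectory.*

*(a) Then $y_i(t)\to y^*$ for all $i$.*

*(b) Moreover, $w(t)$ converges to an equilibrium if the controllers satisfy (P1) and each agent is of one of the following types:*

1. *it satisfies (P2);*
2. *it has the dynamics (8);*
3. *$\chi_i$ is continuous, and every constant input admits an equilibrium.*

By (7), boundedness is automatic if the storage functions are radially unbounded. Part (a) uses only assumptions that the argument in [1] also needs. Examples 2 and 3 show that, in this setting, neither the condition on the controllers nor the one on the agents can be dropped from (b).

*Proof.* Step 1 above proves (a) without change.

For (b), let $w(t_j)\to w^\circ$ with $t_j\to\infty$, and put $u^\circ=\lim_j u(t_j)$. By Step 3, it suffices to show that $w^\circ$ is an equilibrium. The controllers are at rest at $w^\circ$ by (P1), since $\zeta\to0$. As in Step 2, $u$ is slow and the agents of type 1 are at rest at $w^\circ$.

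*Type 2.* The signal $y_i$ is slow and $\dot y_i$ is a continuous function of $w$. By Lemma 2, the right-hand side for $y_i$ vanishes at $w^\circ$. The one for $\mu_i$ vanishes because $h_i(y^*)=0$, and the one for $\lambda_{il}$ vanishes if $g_{il}(y^*)=0$. If $g_{il}(y^*)<0$, then eventually $\lambda_{il}$ decreases at rate at least $|g_{il}(y^*)|/2$ whenever it is positive. It thus reaches zero and stays there, so this right-hand side also vanishes at $w^\circ$.

*Type 3.* The functions $x_i(t_j+\cdot)$ are uniformly bounded and uniformly Lipschitz. By the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to some $\xi$. Since $u$ is slow, $u_i(t_j+s)\to u_i^\circ$ for each $s\ge0$. Passing to the limit in the integrated state equation and in the output equation gives
$$\dot\xi=\chi_i(\xi,u_i^\circ),\qquad\psi_i(\xi,u_i^\circ)\equiv y^*.$$
Let $(\hat x,u_i^\circ)$ be an equilibrium of the agent, with output $\hat y$. Along $\xi$, its storage function satisfies $\dot S_i\le-\rho_i\|y^*-\hat y\|^2$ for all time. Since $S_i\ge0$, we get $\hat y=y^*$. Weak EIO now gives $x_i^\circ=\xi(0)=\hat x$. ∎

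### B. Costs That Are Merely Convex

The same steps give the convergence statements of [1, Ths. 28 and 30]. The dissipation estimate below is the usual one for primal-dual dynamics [1], [3], [7].

**Corollary 9.** *Let all agents obey (8), and let the controllers be $\dot z_k=\beta_k\zeta_k$, $d_k=z_k+\beta_k\zeta_k$ with $\beta_k>0$. Under (5), every trajectory converges to an equilibrium, and $y_i\to y^*$.*

*Proof.* Properties (R1), (R2) and (P1) hold by inspection. The point $y^*$, its multipliers and $z=d^*$ from (9) below form an equilibrium. For any network equilibrium, set
$$S_i=\frac{\|\tilde y_i\|^2}{2\alpha_i}+\frac{\|\tilde\lambda_i\|^2+\|\tilde\mu_i\|^2}{2},\qquad W_k=\frac{\|\tilde z_k\|^2}{2\beta_k}.$$
For each inequality constraint, with indices omitted,
$$\tilde\lambda\dot\lambda\le\tilde\lambda g(y)\le\tilde\lambda\big(g(y)-g(\bar y)\big)\le\tilde y^\top\big(\lambda\nabla g(y)-\bar\lambda\nabla g(\bar y)\big).$$
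The first inequality follows from (8) and $\bar\lambda\ge0$. The second uses $\tilde\lambda g(\bar y)=\lambda g(\bar y)\le0$, and the third uses convexity and $\lambda,\bar\lambda\ge0$. For each equality constraint, $\tilde\mu\dot\mu=\tilde\mu\,\tilde y^\top\nabla h$.

These bounds cancel the constraint terms in $\tilde y_i^\top\dot y_i/\alpha_i$. Also, $\dot W_k=\tilde d_k^\top\zeta_k-\beta_k\|\zeta_k\|^2$. Summing gives $\dot V_{\bar w}\le-q(y)$, where
$$q(y)=\sum_k\beta_k\|\zeta_k\|^2+\sum_i(y_i-y^*)^\top\big(\nabla f_i(y_i)-\nabla f_i(y^*)\big).$$
All terms are nonnegative, so $w$ is bounded. If $q(y)=0$, the first sum forces all $y_i$ to agree, and strict convexity of $\sum_if_i$ then forces $y_i=y^*$.

Step 1, with $q$ in place of $\|\tilde y\|^2$, gives $q(y(t))\to0$ and hence $y_i\to y^*$. The type 2 argument and Step 3 finish the proof. ∎

## V. Conclusion

The convergence theorem of [1] follows from one energy inequality and two uses of a calculus lemma. The design requirements let slowness pass from the estimates to all states, which makes an invariance principle unnecessary, including for discontinuous primal-dual agents. For arbitrary nonlinear dynamics, further conditions are needed, and Theorem 8 gives sufficient ones. The separate result of [1] on directed topologies has not been considered here.

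## Appendix

### A. Existence of an Equilibrium and Boundedness

Here we prove the two facts that the proof of [1, Th. 16] takes for granted. We use two classical results.

- *Existence of multipliers* [12, Sec. 5.5.3]. Under Slater's condition, there are $\lambda_i^*\ge0$ and $\mu_i^*$ with $\lambda_i^{*\top}g_i(y^*)=0$ such that the vectors $u_i^*=\nabla_pL_i(y^*,\lambda_i^*,\mu_i^*)$ sum to zero.
- *Invariance of domain* [13, Th. 2B.3]. A continuous injection $\mathbb R^n\to\mathbb R^n$ has open range.

By (5), the range of $R$ is the orthogonal complement of $1_N$. Hence

$$u^*=-Rd^*\quad\text{for some }d^*\in\mathbb R^{K\times n}. \tag{9}$$

**Proposition 10.** *Under the hypotheses of Theorem 6, the network has an equilibrium and every trajectory is bounded.*

*Proof.* We omit the subsystem index on $F,B,C,D$.

*Controllers.* By the proof of Lemma 5, $F\equiv0$ and $B$ is invertible. Passivity reads
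$$\nabla W_k^\top B\zeta_k\le\zeta_k^\top C\tilde z_k+\zeta_k^\top D\zeta_k\quad\text{for all }\zeta_k.$$
The terms linear in $\zeta_k$ must agree, so $\nabla W_k=B^{-\top}C\tilde z_k$. Thus $W_k$ is a quadratic form in $\tilde z_k$. Being positive definite, it is radially unbounded, and $C$ is invertible. In particular, the controller has an equilibrium with output $d_k^*$.

*Agents.* Every state $x$ of agent $i$ is an equilibrium, with input $\bar u(x)$ and output $\bar y(x)$ continuous in $x$. Any two input-output pairs satisfying the conditions in (R1) obey $\Delta u^\top\Delta y\ge0$, as is seen by adding two instances of (6). Following [14], put $T(x)=\bar u(x)+\bar y(x)$. Since $\Delta x=C^{-1}(\Delta y-D\Delta u)$, there is $c>0$ with
$$\|\Delta T\|^2\ge\|\Delta u\|^2+\|\Delta y\|^2\ge c\|\Delta x\|^2.$$
So $T$ is injective and has closed range. Its range is also open, so $T$ is onto.

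Choose $x$ with $T(x)=u_i^*+y^*$. The pair $(u_i^*,y^*)$ also satisfies the conditions in (R1), whence
$$0\le(\bar u(x)-u_i^*)^\top(\bar y(x)-y^*)=-\|\bar y(x)-y^*\|^2.$$
This equilibrium therefore has output $y^*$ and input $u_i^*$. By (9), the chosen agent and controller equilibria form a network equilibrium.

*Boundedness.* Inequality (7) now shows that $z$ is bounded and $\int_0^\infty\|\tilde y\|^2<\infty$. By (5) and the proof of Lemma 5, $x$ is a linear function of $(y,z)$. Hence there is $r$ such that $\|\tilde y(t)\|\ge1$ on $\mathcal T=\{t:\|w(t)\|\ge r\}$, and $\mathcal T$ has finite measure.

Let $M>0$ bound the vector field on $\|w\|\le r+1$. Choose $t_0\notin\mathcal T$ such that $\mathcal T\cap[t_0,\infty)$ has measure less than $1/M$. Passing from norm $r$ to norm $r+1$ requires time at least $1/M$ in $\mathcal T$. Thus $\|w(t)\|<r+1$ for all $t\ge t_0$. ∎

### B. Counterexamples Outside the Standard Class

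In all three examples, $n=1$, $N=2$, and each column of $R$ is $(1,-1)^\top$.

**Example 1** (no equilibrium). Take $f_1=\frac12(p-2)^2$, $f_2=\frac12(p+2)^2$ and the agents $\dot y_i=u_i-f_i'(y_i)$. Use one controller $\dot z=\zeta$, $d=\tanh z$. Requirements (R1)–(R3) hold with the radially unbounded storage functions $\frac12\tilde y_i^2$ and $\int_{\bar z}^z(\tanh s-\tanh\bar z)\,ds$. However, $\dot y_1>1-y_1$, so $y_1$ does not tend to $y^*=0$.

**Example 2** (controllers without (P1)). Take gradient agents as above with $f_i=\frac12p^2$, and two copies of the controller
$$\dot a=\zeta,\qquad\dot b=\zeta-c,\qquad\dot c=b,\qquad d=a+b.$$
It has integral action, is weakly EIO, and is EIP with storage function $\frac12(\tilde a^2+b^2+c^2)$. The origin is a network equilibrium. Yet $y\equiv0$, with the two controller states equal to $\pm(0,\cos t,\sin t)$, is a bounded trajectory along which $d$ does not converge.

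**Example 3** (an agent of none of the three types). Give both agents the cost $\frac12p^2$ and the constraint $p=0$. Use one controller $\dot z=\zeta$, $d=z$, and let agent 2 obey (8). Agent 1 has state $(y_1,m,r)\in\mathbb R\times\mathbb R\times\mathbb C$ and dynamics
$$\dot y_1=u_1-y_1-a,\qquad\dot m=y_1,\qquad\dot r=\big(\mathrm i-\max\{0,1-a\}\big)r,$$
where $a=\tanh m+|r|^2e^m$. Its equilibria are given by $y_1=0$, $r=0$ and $u_1=\tanh m$, so (R1) holds. It is OFEIP(1) with the positive definite storage function
$$\tfrac12y_1^2+\int_{\bar m}^m(\tanh s-\bar u_1)\,ds+|r|^2e^m.$$
It is also weakly EIO. Indeed, if $y_1\equiv0$ and $u_1\equiv\bar u_1<1$, then $a\equiv\bar u_1$ and both $m$ and $|r|$ are constant. This forces $r=0$ and $m=\bar m$.

The origin is a network equilibrium. Yet $y\equiv0$, $z\equiv\mu_2\equiv-1$, $m\equiv0$, $r=e^{\mathrm it}$ is a bounded trajectory that does not converge.
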